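\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{restateone}{Theorem 1}
\newtheorem*{restatetwo}{Theorem 2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\trdeg}{trdeg}

\title{A Simple Proof of Injective Sum Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) can tell all neighborhoods apart only if it aggregates them injectively. Mao, Yao and Luo showed that summation, applied after a suitable continuous transformation, is injective on sets of at most $M$ vectors in $\R^d$. We prove their theorem with a single Vandermonde argument. Read as polynomials, the vectors lie in a field, and over a field the power vectors of distinct elements are linearly independent. The proof uses no Newton identities, no choice of projection and no case distinction. It covers multisets and gives an explicit transformation with at most $2M^2d$ outputs. A second short argument reaches the known output dimension $2Md+1$ without real algebraic geometry.
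\end{abstract}

\section{Introduction}

A GNN layer compresses the feature vectors around each node into one vector, usually by transforming them and adding the results. When no step loses information, the network separates graphs as well as the Weisfeiler--Lehman (WL) test does \cite{xu}. For continuous attributes, the existence of a lossless aggregation is the main theorem of Mao, Yao and Luo \cite[Theorem 2]{mao}.

For scalars, sums of powers suffice \cite{zaheer}. For vectors, entrywise powers fail: the sets $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ have the same entrywise power sums of every order. The proof in \cite{mao} therefore recovers the first entries by the Newton--Girard formulae, solves linear systems for the other entries, and appends further features to deal with ties.

We observe that the only defect of entrywise multiplication is that nonzero vectors can have product zero. Polynomial multiplication has no such defect. If $(u,v)$ is read as $u+vt$, the two sets above become $\{0,1+t\}$ and $\{1,t\}$, and their sums of squares, $1+2t+t^2$ and $1+t^2$, differ. With this multiplication and $2M$ powers, the whole theorem is the invertibility of one Vandermonde matrix. The encoding \cite{dkw,ssma} and the use of interpolation \cite{maennel} are both known. What we add is their combination, which removes the other steps that each of them required.

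This paper makes two contributions. (1) We prove the theorem of \cite{mao} in full, and for multisets, from the fact that a product of nonzero real polynomials is nonzero. (2) By a separate argument of a few lines, we show that the log-distances to $2Md+1$ generic points also give an injective sum.

\section{Preliminaries}

\textbf{Sets and multisets.}
Fix integers $d,M\ge1$. Let $\X_M$ be the collection of multisets of at most $M$ vectors in $\R^d$, including the empty one. We write $m_X(a)$ for the multiplicity of $a$ in $X$. Sizes, sums and products count multiplicities. The domain in \cite{mao} consists of the members of $\X_M$ without repeated elements, so our statements restrict to it. The trivial case $M=0$ follows by restriction from $M=1$.

\textbf{Sum aggregation.}
A \emph{transformation function} $\Phi:\R^d\to\R^D$ of \emph{width} $D$ defines
\begin{equation}\label{eq:sum}
f(X)=\sum_{x\in X}\Phi(x),\qquad X\in\X_M .
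\end{equation}

\section{Methods}

\subsection{Set representation}

We use the notion of continuity from \cite{mao}.

\begin{definition}[Continuous set function]
A function $f$ on $\X_M$ is continuous if the map $(x_1,\dots,x_n)\mapsto f(\{x_1,\dots,x_n\})$ is continuous on $(\R^d)^n$ for each $n\le M$.
\end{definition}

The sum in Eq.~\ref{eq:sum} is continuous whenever $\Phi$ is, so the content of the theorem is injectivity.

\begin{theorem}\label{th:main}
Let $D=2M+M(2M-1)(d-1)$. There are infinitely many continuous $\Phi:\R^d\to\R^D$ for which $f$ is continuous and injective on $\X_M$.
\end{theorem}

Identify each vector $x$ with the polynomial $x[1]+x[2]t+\dots+x[d]t^{d-1}$, and put
\begin{equation}\label{eq:phi}
\Phi(x)=\left(1,\;x,\;x^2,\;\dots,\;x^{2M-1}\right),
\end{equation}
where each power is stored as its list of coefficients. The argument is then one sentence.
\begin{quote}
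\emph{At most $2M$ distinct vectors $a$ occur in $X$ or $Y$, and their images $\Phi(a)$ are columns of a Vandermonde matrix over the field $\R(t)$, hence linearly independent, so
$f(X)-f(Y)=\sum_a\bigl(m_X(a)-m_Y(a)\bigr)\Phi(a)$
vanishes only if $X=Y$.}
\end{quote}
The nonzero multiples of $\Phi$ give infinitely many solutions. Appendix~\ref{app} writes the proof out without assuming the Vandermonde property.

The theorem of \cite{mao} puts no bound on the width, so Theorem~\ref{th:main} contains it. If a small width is wanted, a different transformation provides one.

\begin{theorem}\label{th:narrow}
Let $D=2Md+1$, and regard $\R^d$ as $\R^d\times\{0\}\subset\R^{d+1}$. Suppose that the $D(d+1)$ coordinates of $p_1,\dots,p_D\in\R^{d+1}$ are algebraically independent over $\Q$, as is the case for almost every choice. Then
\begin{equation}\label{eq:log}
\Phi(x)=\left(\log\|x-p_1\|^2,\;\dots,\;\log\|x-p_D\|^2\right)
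\end{equation}
is continuous, and $f$ is continuous and injective on $\X_M$.
\end{theorem}

The proof, also in Appendix~\ref{app}, is a count. A collision $f(X)=f(Y)$ imposes one algebraic relation on each of the $2Md+1$ points $p_j$, while $X$ and $Y$ have at most $2Md$ coordinates between them. Every continuous injective sum needs width at least $Md$ \cite{mao,syed}, so this width is within about a factor of two of the minimum.

\subsection{Expressive graph representation}

\textbf{AGGREGATE and COMBINE functions.}
On graphs of maximum degree at most $M$, let $\Phi^{(k)}$ be either transformation above, chosen for the feature dimension of layer $k$, and set
\[
H^{(k+1)}(v)=\Big[H^{(k)}(v),\ \sum_{w\in\mathcal N(v)}\Phi^{(k)}\big(H^{(k)}(w)\big)\Big].
\]
Two nodes receive the same new feature exactly when they have the same old feature and the same multiset of neighboring features. This is the WL refinement rule. Multisets are needed here, since different neighbors can carry equal features.

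\textbf{READOUT function.}
Taking $M$ to be a bound on the number of nodes gives an injective readout in the same way. These statements concern exact arithmetic, and we make no claim about numerical stability.

\section{Related Work}

Table~\ref{tab} lists the main routes to the theorem. Some of the cited results are stated for a fixed cardinality, and the lemma in \cite{maennel} is stated for $d=3$.

\begin{table}[ht]
\centering\small
\caption{Ingredients of proofs that a continuous injective sum aggregation exists.}
\label{tab}
\begin{tabular}{lll}
\toprule
Proof & Ingredients & Width\\
\midrule
Mao et al.\ \cite{mao} & scalar case, Vandermonde systems, analysis of ties & not stated\\
Maron et al.\ \cite{maron} & generators of the multisymmetric polynomials & $\binom{M+d}{d}$\\
Wang et al.\ \cite{wang} & scalar case, general position, coupling lemmas & $\mathrm{poly}(M,d)$\\
Draisma et al.\ \cite{dkw} & scalar case, polarization theorem & $O(M^2d)$\\
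Maennel et al.\ \cite{maennel} & separating projection, interpolation & $\binom{2M+d}{d}$\\
Folklore & nonnegative multivariate test polynomial & $\binom{2M+d}{d}$\\
\textbf{Theorem \ref{th:main}} & \textbf{one Vandermonde matrix} & $\le 2M^2d$\\
\midrule
\cite{dym,amir} & separating family, finite witness theorem & $2Md+1$\\
\textbf{Theorem \ref{th:narrow}} & \textbf{one transcendence degree count} & $2Md+1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Power sums and polynomial encodings.}
The scalar case in \cite{zaheer} rests on Newton's identities, and vector versions appear in \cite{maron,tabaghi,wang}. The features in Eq.~\ref{eq:phi} are not new. Their sums are the \emph{cheap polarizations} of the power sums, in the sense of Draisma, Kemper and Wehlau \cite{dkw}. Their theorem, combined with the scalar case, even shows that exponents up to $M$ suffice. By doubling the number of powers we avoid both results. Keren Taraday, David and Baskin \cite{ssma} brought the same encoding to GNNs. They aggregate by a product instead of a sum, and argue by unique factorization.

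\textbf{Test polynomials.}
The shortest earlier proofs we know take all monomials of degree at most $2M$ as features. Maennel, Unke and M\"uller \cite[Lemmas 12 and 13]{maennel} first construct a linear form that separates the given points, and then interpolate in that form. Multivariate Lagrange polynomials serve the same purpose in moment problems \cite{wageringel}. A folklore variant, in the spirit of Gale's treatment of cyclic polytopes \cite{gale}, removes the common elements and sums the nonnegative polynomial $\prod_{y\in Y}\|z-y\|^2$ over both multisets.

The identity in our Appendix~\ref{app} belongs to this family. Each earlier version, however, needs a device that turns differences of vectors into scalars: a projection, a choice of coordinates, or a norm. We multiply the differences themselves, so the textbook one-variable fact applies unchanged. The folklore variant is itself only a few lines long, and against it our saving is this one ingredient rather than length. Its feature list also grows exponentially in $\min(M,d)$. For $M=9$ and $d=18$ it has about $9\cdot10^9$ entries, whereas Eq.~\ref{eq:phi} has $2619$ and Eq.~\ref{eq:log} has $325$.

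\textbf{Small width.}
The width $2Md+1$ is due to Dym and Gortler \cite{dym} and, for neural features, to Amir et al.\ \cite{amir}. Their proofs use the dimension theory of semialgebraic and subanalytic sets. In invariant theory, the same bound is reached by compressing a larger separating set \cite[Theorem 6.1]{kemper}. The principle that $r+1$ generic points can test an $r$-parameter family of polynomials is known from work on correct test sequences \cite{heintz,koiran}. Theorem~\ref{th:narrow} applies it to log-distances, for which no separation theorem has to be proved first. We have not seen this application elsewhere.

\section{Conclusion}

Since $\R^d$ embeds linearly in the field $\R(t)$, injective sum aggregation is no harder for vectors than for scalars. One Vandermonde argument handles every dimension, all sizes up to $M$, tied entries and repeated elements at once. A count of transcendence degrees gives the linear width $2Md+1$ with little more effort.

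\appendix
\section{Proofs}\label{app}

Empty products and zeroth powers equal $1$ throughout.

\begin{restateone}
Let $D=2M+M(2M-1)(d-1)$. There are infinitely many continuous $\Phi:\R^d\to\R^D$ for which $f$ is continuous and injective on $\X_M$.
\end{restateone}

\begin{proof}
\textbf{1. The transformation.}
Identify $\R^d$ with the polynomials of degree less than $d$ in $\R[t]$. Let $\Phi(x)=(x^k)_{0\le k<2M}$, storing $x^k$ as its $k(d-1)+1$ coefficients. These $D$ numbers are polynomials in the entries of $x$, so $\Phi$ and $f$ are continuous.

\medskip\noindent\textbf{2. Injectivity.}
Suppose $f(X)=f(Y)$, that is, $\sum_{x\in X}x^k=\sum_{y\in Y}y^k$ in $\R[t]$ for $0\le k<2M$. Let $S$ be the set of vectors occurring in $X$ or $Y$, so that $|S|\le2M$. For $a\in S$, expand
\[
q(z)=\prod_{b\in S\setminus\{a\}}(z-b)=\sum_{k<2M}c_kz^k,\qquad c_k\in\R[t].
\]
Since $q$ vanishes on $S\setminus\{a\}$,
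\[
m_X(a)\,q(a)=\sum_{k<2M}c_k\sum_{x\in X}x^k=\sum_{k<2M}c_k\sum_{y\in Y}y^k=m_Y(a)\,q(a).
\]
Now $q(a)$ is a product of nonzero real polynomials, so it is nonzero. Hence $m_X(a)=m_Y(a)$ for every $a\in S$, and $X=Y$.

\medskip\noindent\textbf{3. Infinitely many transformations.}
For real $\lambda\ne0$, the function $\lambda\Phi$ gives the continuous injective sum $\lambda f$. These functions are distinct, because the first coordinate of $\lambda\Phi$ is $\lambda$.
\end{proof}

The next proof uses two standard properties of the transcendence degree $\trdeg(L/K)$, the largest number of elements of a field $L$ that are algebraically independent over a subfield $K$ \cite[Chapter VIII]{lang}. First, it is additive in towers of fields. Second, $\trdeg(K(u_1,\dots,u_n)/K)\le n$, and the inequality is strict if $(u_1,\dots,u_n)$ is a zero of a nonzero polynomial over $K$.

\begin{restatetwo}
Let $D=2Md+1$, and regard $\R^d$ as $\R^d\times\{0\}\subset\R^{d+1}$. Suppose that the $D(d+1)$ coordinates of $p_1,\dots,p_D\in\R^{d+1}$ are algebraically independent over $\Q$, as is the case for almost every choice. Then $\Phi(x)=(\log\|x-p_j\|^2)_{1\le j\le D}$ is continuous, and $f$ is continuous and injective on $\X_M$.
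\end{restatetwo}

\begin{proof}
\textbf{1. The transformation.}
There are countably many nonzero rational polynomials in $D(d+1)$ variables, and each vanishes on a null set. Thus almost every choice satisfies the hypothesis. The hypothesis forces the last coordinate of each $p_j$ to be nonzero, so $\Phi$ is continuous on $\R^d$, and $f$ is continuous too.

\medskip\noindent\textbf{2. A collision gives a polynomial.}
Suppose $f(X)=f(Y)$ with $X\ne Y$. Removing common elements from both sides, one copy at a time, we may assume that $X$ and $Y$ are disjoint and not both empty. Put
\[
P(z)=\prod_{x\in X}\|z-x\|^2-\prod_{y\in Y}\|z-y\|^2,\qquad z\in\R^{d+1}.
\]
At a point of $X$ or $Y$, exactly one of the two products vanishes, so $P$ is a nonzero polynomial. Exponentiating the $j$th coordinate of $f(X)=f(Y)$ gives $P(p_j)=0$ for every $j$.

\medskip\noindent\textbf{3. The count.}
Let $K_0$ be the field generated over $\Q$ by the entries of the vectors in $X$ and $Y$. It contains the coefficients of $P$, and $\trdeg(K_0/\Q)\le2Md$. Let $K_j$ be generated over $K_{j-1}$ by the $d+1$ coordinates of $p_j$. Since $P(p_j)=0$, we have $\trdeg(K_j/K_{j-1})\le d$. But $K_D$ contains $D(d+1)$ numbers that are algebraically independent over $\Q$, so
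\[
D(d+1)\le\trdeg(K_D/\Q)\le 2Md+Dd .
\]
This gives $D\le2Md$, a contradiction.
\end{proof}

\end{document}
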